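# Near-Optimal Differentially Private Stochastic Compositional Optimization without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study convex stochastic compositional optimization under $(\epsilon,\delta)$-differential privacy, with $n$ outer samples, $m$ inner samples and $d$ variables. Existing methods match the non-compositional rate when both functions are smooth. Without smoothness, the known population bound is vacuous unless $m$ exceeds $d/\epsilon^2$. We remove both smoothness assumptions. For $N=\min\{n,m\}$ and every fixed $\beta>0$, we obtain excess population loss $\tilde{\mathcal O}((\epsilon N)^{-1/2+\beta}+\sqrt d/(\epsilon N))$. For constant $\epsilon$, this is optimal in every dimension up to $N^\beta$ and logarithmic factors. The method is a bagging procedure that samples influential records less often and separates records that are influential together. It is not computationally efficient. We also analyze simpler output perturbation methods and prove lower bounds. These give the strongly convex rate, up to logarithms, when only the outer function is smooth.

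## 1 INTRODUCTION

The stochastic compositional optimization (SCO) problem is

$$\min_{x\in\mathcal X}\Phi(x):=f(g(x)),\qquad f(y)=\mathbb E_{\xi\sim\mathcal P}F(y;\xi),\quad g(x)=\mathbb E_{\zeta\sim\mathcal Q}G(x;\zeta),$$

where $\mathcal X\subset\mathbb R^d$ and $G$ takes values in $\mathbb R^p$. The learner has $n$ samples from $\mathcal P$ and $m$ samples from $\mathcal Q$, all independent, and must satisfy differential privacy (DP). Many basic instances are nonsmooth, including mean-semideviation risk and the norm of an expected residual. Throughout, we write

$$N=\min\{n,m\},\qquad \rho_s=\frac{\sqrt d}{\epsilon s},\qquad \alpha_s=\frac1{\sqrt s}+\rho_s .$$

Liu et al. (2026) introduced the private version of this problem, DP-SCO. In the convex case, their noisy gradient methods NSCGD and NSCSC have loss $\tilde{\mathcal O}(\alpha_N)$, with constants that grow with the smoothness parameters of $F$ and $G$. The loss of their phased output perturbation (OP) method does not involve these parameters, but it contains the much larger term $\sqrt d/(\epsilon\sqrt m)$. They leave lower bounds open.

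The difficulty is that one inner sample can move the empirical inner mean across a kink of $F$. This changes the gradient by a constant, however large $m$ is. Smoothing $F$ is not a direct remedy, since $F$ may be nonconvex and smoothing need not preserve convexity of the composition.

We show that smoothness is nevertheless almost irrelevant to the sample complexity of the convex problem. Under the convexity hypothesis of Liu et al., our main result (Theorem 4.1) gives loss

$$\tilde{\mathcal O}\Big((\epsilon N)^{-1/2+\beta}+\frac{\sqrt d}{\epsilon N}\Big)$$

for Lipschitz $F$ and $G$, with no dependence on $p$. When $d=n=m$ and $\epsilon=1$, for example, the smoothness-free guarantee improves from a constant to $\tilde{\mathcal O}(N^{-1/2+\beta})$, and the lower bound is $\Omega(N^{-1/2})$. Table 1 also lists our results for output perturbation.

**Table 1:** Excess population loss, omitting logarithms and problem constants other than $\mu$. The last column lists the functions whose smoothness enters the bound.

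| Case | Method | Loss | Smooth |
|---|---|---|---|
| Convex | NSCGD, NSCSC (Liu et al.) | $\alpha_N$ | $F,G$ |
| | Phased OP (Liu et al.) | $\alpha_n+\sqrt d/(\epsilon\sqrt m)$ | none |
| | **Theorem 4.1** | $(\epsilon N)^{-1/2+\beta}+\rho_N$ | none |
| | Theorem 5.2 | $\alpha_N+\rho_m^{2/3}$ | none |
| | Lower bound (Theorem 6.1) | $\alpha_N$ | |
| $\mu$-strongly convex | NSCGD, NSCSC (Liu et al.) | $(1/n+1/\sqrt m+\rho_N)/\mu$ | $F,G$ |
| | OP (Liu et al.) | $\alpha_n^2/\mu^2+(\sqrt{d/m}+d/(\epsilon^2m))/\mu$ | $F,G$ |
| | Theorem 5.1 | $\alpha_N^2/\mu$ | $F$ |
| | Lower bound (Theorem 6.1) | $\alpha_N^2/\mu$ | |

**Paper Organization** Section 2 discusses earlier work, and Section 3 fixes the setting. Section 4 presents the main algorithm and its guarantee. Section 5 treats output perturbation, and Section 6 gives lower bounds. Section 7 lists what remains open. Deferred proofs are in the appendix.

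## 2 RELATED WORK

### 2.1 Stochastic Compositional Optimization

Wang et al. (2017) gave non-asymptotic rates for stochastic compositional gradient descent. Zhang and Lan (2020) treated nonsmooth layers under layerwise convexity, which we do not assume. Hu et al. (2020) studied empirical minimizers, and Yang et al. (2024) proved stability-based generalization bounds for smooth problems. Our Lemma A.1 is an average-case form of the second-moment arguments of Feldman and Vondrák (2018) and Yang et al. (2024).

### 2.2 Differentially Private Convex Optimization

Bassily et al. (2019) determined the non-compositional rate. Our outer loop is the phased regularization of Feldman et al. (2020), which Liu et al. (2026) also use. Lowy and Liu (2025) study private bilevel problems, which include compositions. Their excess empirical loss is $\tilde{\mathcal O}(d/(\epsilon n))$ under Lipschitz conditions, and their $\sqrt d$ bound requires smoothness.

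### 2.3 Privatizing a Given Estimator

Averaging over subsamples for privacy goes back to Nissim et al. (2007). Soloff et al. (2024) showed that bagging is stable for most records, whereas DP must protect all of them. Afzali et al. (2026) privately evaluate vector-valued functions, with guarantees in terms of their values on nearby sub-datasets.

We use several known tools: multiplicative weights (Arora et al., 2012), tree counters (Dwork et al., 2010; Chan et al., 2011), and generalized influences on the biased cube (Keevash et al., 2024). Our privacy proof draws on joint DP (Kearns et al., 2014) and privacy filters (Feldman and Zrnic, 2021).

## 3 PRELIMINARIES

### 3.1 Notations

Norms are Euclidean, and all maps are assumed measurable. A *record* is a pair $z=(\xi,\zeta)$. For a finite nonnegative measure $\omega$ on records, $|\omega|$ is its mass and $\bar\omega=\omega/|\omega|$. For $\omega=0$, we let $\bar\omega$ be a fixed point mass. Define

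$$f_\omega=\int F(\cdot;\xi)\,d\bar\omega,\qquad g_\omega=\int G(\cdot;\zeta)\,d\bar\omega,\qquad \Phi_\omega=f_\omega\circ g_\omega .$$

We identify a sample $S$ with its counting measure, so $f_S$ and $g_S$ are the empirical functions. Let $\Phi^*=\min_{\mathcal X}\Phi$. The notation $\tilde{\mathcal O}$ hides constants and powers of $\log(2N/\delta)$. In $\tilde{\mathcal O}_\beta$, both may depend on $\beta$.

### 3.2 Assumptions

The following assumptions are in force throughout.

**Assumption 3.1.** *The set $\mathcal X$ is convex and compact, with diameter at most $D$. Each $F(\cdot;\xi)$ is $L_f$-Lipschitz, and each $G(\cdot;\zeta)$ is $L_g$-Lipschitz on $\mathcal X$. Moreover, $\|G(x;\zeta)-G(x;\zeta')\|\le M$ for all $x\in\mathcal X$ and all $\zeta,\zeta'$.*

**Assumption 3.2.** *For some $\mu\ge0$, the function $F(g_S(\cdot);\xi)$ is $\mu$-strongly convex on $\mathcal X$ for every $\xi$ and every finite list $S$ of inner samples.*

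These are the hypotheses of Liu et al. (2026), with $M=2M_g$ and with both smoothness conditions removed. By the law of large numbers, every $\Phi_\omega$ is $\mu$-strongly convex, including $\Phi=\Phi_{\mathcal P\otimes\mathcal Q}$. Put

$$L=L_fL_g,\qquad \Gamma=L_fM+LD .$$

Subtracting $F(G(x_0;\zeta_0);\xi)$ from $F(\cdot;\xi)$, for fixed $x_0$ and $\zeta_0$, changes no minimizer or excess loss. We may therefore assume $|F(g_\omega(x);\xi)|\le\Gamma$.

### 3.3 Differential Privacy

Two datasets are neighbors if they differ in one entry. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in O)\le e^\epsilon\mathbb P(\mathcal A(S')\in O)+\delta$ for all neighbors $S,S'$ and all events $O$. We take $0<\epsilon\le1$ and $0<\delta\le1/2$, and use two standard facts.

- Adding $\mathcal N(0,2s^2\log(1.25/\delta)\epsilon^{-2}I)$ to a statistic of Euclidean sensitivity $s$ is $(\epsilon,\delta)$-DP (Dwork and Roth, 2014).
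- Running a $(1,\delta)$-DP algorithm on $\lfloor\epsilon N/2\rfloor$ of $N$ records, drawn uniformly without replacement, is $(\epsilon,\delta)$-DP (Balle et al., 2018).

## 4 PRIVATE BAGGING WITHOUT SMOOTHNESS

**Theorem 4.1.** *For every $\beta\in(0,1/2)$, there is an $(\epsilon,\delta)$-DP algorithm whose output $\tilde x$ satisfies*

$$\mathbb E\Phi(\tilde x)-\Phi^*=\tilde{\mathcal O}_\beta\left(\Gamma\Big((\epsilon N)^{-1/2+\beta}+\frac{\sqrt d}{\epsilon N}\Big)\right).$$

For fixed problem constants, compare this with Theorem 6.1. If $\epsilon$ is constant, the bound is optimal up to $\tilde{\mathcal O}_\beta(N^\beta)$ for every $d$. If $d\ge(\epsilon N)^{1+2\beta}$, it is optimal up to logarithms for every $\epsilon$.

### 4.1 The Algorithm

The outer loop reduces optimization to the estimation of regularized minimizers.

> **Algorithm 1: Phased Regularization**
>
> 1. Set $K=\lceil\log_2N\rceil+1$ and fix $x_0\in\mathcal X$. Form $K$ disjoint batches, each with $\lfloor n/K\rfloor$ outer and $\lfloor m/K\rfloor$ inner samples.
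> 2. For $l=1,\dots,K$, set $\lambda_l=2^{l-1}\lambda_1$ and $\Psi_l(x)=\frac{\lambda_l}2\|x-x_{l-1}\|^2$. From batch $l$, compute an $(\epsilon,\delta)$-DP estimate of $x_l^*=\arg\min_{\mathcal X}(\Phi+\Psi_l)$. Let $x_l$ be its projection onto $\mathcal X$.
> 3. Return $x_K$.
>
> The default is $\lambda_1=L\alpha_N/D$. The strongly convex version uses $\lambda_1=\mu$ and $\Psi_1=0$.

Our estimator for step 2 uses only the following property of the empirical minimizer.

**Definition 4.2.** Let $X$ map finite measures on records to $\mathbb R^d$, with $X(c\omega)=X(\omega)$ for $c>0$. We call $X$ *$\Theta$-resampling stable* if two conditions hold. First, $\|X(\omega)-X(\omega')\|^2\le\Theta$ for all $\omega,\omega'$. Second, for every finite sum $\omega=\sum_c\omega_c$ of independent random nonnegative measures with mean $\nu\ne0$,

$$\mathbb E\|X(\omega)-X(\nu)\|^2\le\Theta\eta,\qquad \eta:=\frac{(\sum_c\mathbb E|\omega_c|^2)^{1/2}}{|\nu|}.\tag{1}$$

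We describe how to privatize such a map on records $z_1,\dots,z_N$. Rescale so that $\Theta=1$. If $d>N^2$, we simply return $X(0)$, so assume $d\le N^2$.

Bagging makes a typical record's influence small. We reduce the influence of an atypical record by sampling it less often, with a larger weight. However, a record may be influential only because of one particular partner, and its sampling rate would then reveal that partner. We instead prevent such a pair from being selected together. This is harmless because (1) permits arbitrary dependence within each $\omega_c$. The decision to separate a pair may reveal a third record, so we continue up to sets of a fixed size $r$.

**Parameters.** Let $r=\lceil2/\beta\rceil$, and let $T$ be the power of two in $[N^2,2N^2)$. Set $\Lambda=c_r\log(2N/\delta)$, where $c_r$ is a sufficiently large constant depending only on $r$. Define

$$\theta_1=1,\qquad\theta_{s+1}=\frac{\theta_s^2}{\Lambda^6},\qquad \Delta=\frac{\Lambda^2}{\theta_r},\qquad \pi=\Big(\frac{\theta_{r+1}}{64\Delta^2}\Big)^{r+1},$$

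$$q=\pi\min\{N^{-\beta},N/d\},\qquad k=\pi qN,\qquad \tau=\frac{200q}{N}\sqrt{\frac rk}.$$

**The sampler.** A *state* consists of weights $a\in[1,\infty)^N$ and a family $\mathcal B$ of *blocked* subsets of $[N]$, with sizes between $2$ and $r$. Given a state and $V\subseteq[N]$, sample as follows.

1. Put each $j\in V$ into $W$ independently with probability $q/a_j$.
2. Join two indices if they lie in a common blocked set that is contained in $W$. This splits $W$ into components.
3. Independently for each component of size at most $r$, select at most one member, each with probability $1/r$. Select nothing from larger components.
4. Let $\omega$ put mass $a_j$ on $z_j$ for each selected $j$.

Write $\bar X(V)=\mathbb E[X(\omega)\mid V]$. Now let $V$ contain each index independently with probability $\pi$, and expand in the orthonormal basis

$$\bar X(V)=\sum_{B\subseteq[N]}\hat X(B)\prod_{j\in B}\chi_j(V),\qquad\chi_j(V)=\frac{\mathbf 1\{j\in V\}-\pi}{\sqrt{\pi(1-\pi)}}.$$

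The bagged estimate is $\hat X(\emptyset)$. The *influence* of a nonempty set $A$ is

$$I_A=\sum_{B\supseteq A}\|\hat X(B)\|^2 .$$

> **Algorithm 2: Bagging with Blocking**
>
> Start with $a=(1,\dots,1)$ and $\mathcal B=\emptyset$. For $t=1,\dots,T$:
>
> 1. Compute $\hat X_t(\emptyset)$ and the influences $I_{t,A}$ in the current state.
> 2. For each $A$ with $1\le|A|\le r$, and each dyadic interval $Q\subseteq[T]$ ending at $t$, store the *node value* $\frac1{T\tau}\sum_{s\in Q}I_{s,A}+\mathcal N(0,\theta_{|A|}^2/\Lambda^2)$.
> 3. Let $u_{t,A}$ be the sum of the node values of $A$ over the binary decomposition of $[t]$.
> 4. Set $a_j=\max\{1,\exp(u_{t,\{j\}})\}$. Add to $\mathcal B$ every $A$ with $2\le|A|\le r$ and $u_{t,A}\ge2\theta_{|A|}$.
>
> Return $\frac1T\sum_t\hat X_t(\emptyset)+\mathcal N(0,2\pi\tau\Lambda^2I_d)$.

All noises are independent, and only the final vector is released. The expectations are computed exactly, so the algorithm as stated takes exponential time.

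### 4.2 Privacy and Utility Analysis

**Theorem 4.3.** *Let $X$ be $\Theta$-resampling stable. Algorithm 2 is $(1,\delta)$-DP, and on every dataset $S$ of $N$ records its output $\tilde x$ satisfies*

$$\mathbb E\|\tilde x-X(S)\|^2=\tilde{\mathcal O}_\beta\big(\Theta(N^{-1/2+\beta}+\sqrt d/N)\big).$$

**Lemma 4.4.** *For any $x'\in\mathcal X$ and $\lambda>0$, the map*

$$X(\omega)=\arg\min_{x\in\mathcal X}\Big\{\Phi_\omega(x)+\frac\lambda2\|x-x'\|^2\Big\}$$

*is $\Theta$-resampling stable with $\Theta=\mathcal O(\Gamma/\lambda)$.*

Theorem 4.3 is proved in Appendix B and Lemma 4.4 in Appendix A. The outer loop has the usual analysis.

**Lemma 4.5.** *Algorithm 1 is $(\epsilon,\delta)$-DP. With $\mathcal E_l=\lambda_l\mathbb E\|x_l-x_l^*\|^2$,*

$$\mathbb E\Phi(x_K)-\Phi^*\le\frac{\lambda_1D^2}2+\frac{L^2}{4N\lambda_1}+\sum_{l=1}^K\mathcal E_l .$$

*The first term is absent in the strongly convex version.*

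*Proof.* A changed sample enters only one phase, and later phases are post-processing. Optimality of $x_l^*$ gives $\Phi(x_l^*)-\Phi(x_{l-1}^*)\le\lambda_{l-1}\|x_{l-1}-x_{l-1}^*\|^2$ for $l\ge2$. Similarly, $\Phi(x_1^*)-\Phi^*\le\lambda_1D^2/2$, and this difference is zero if $\Psi_1=0$. Finally,

$$\Phi(x_K)-\Phi(x_K^*)\le L\|x_K-x_K^*\|\le\lambda_K\|x_K-x_K^*\|^2+\frac{L^2}{4\lambda_K}.$$

Add these bounds and use $\lambda_K\ge N\lambda_1$. ∎

*Proof of Theorem 4.1.* Pair the samples of each batch into $\lfloor N/K\rfloor$ records. Draw $N'=\lfloor\epsilon\lfloor N/K\rfloor/2\rfloor$ of them without replacement. If $N'=0$, then $\epsilon N=\mathcal O(K)$ and returning $x_0$ suffices.

Otherwise, apply Algorithm 2 to these records, using the map of Lemma 4.4 with $\lambda=\lambda_l$ and $x'=x_{l-1}$. By subsampling, the phase is $(\epsilon,\delta)$-DP. The selected records $S$ are i.i.d. and independent of $x_{l-1}$. Hence (1), with $\nu=\mathcal P\otimes\mathcal Q$, gives $\lambda_l\mathbb E\|X(S)-x_l^*\|^2=\mathcal O(\Gamma/\sqrt{N'})$. Theorem 4.3 then gives

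$$\mathcal E_l=\tilde{\mathcal O}_\beta\big(\Gamma((N')^{-1/2+\beta}+\sqrt d/N')\big).$$

The other terms in Lemma 4.5 total at most $LD\alpha_N$. ∎

## 5 OUTPUT PERTURBATION METHODS

The methods in this section only solve strongly convex empirical problems and add Gaussian noise. The proofs are in Appendix C.

### 5.1 Strongly Convex Case

**Theorem 5.1.** *Suppose $\mu>0$ and each $F(\cdot;\xi)$ has a $C_f$-Lipschitz gradient. Let $H=L+C_fL_gM$. Algorithm 1, with a perturbed empirical minimizer in each phase, is $(\epsilon,\delta)$-DP and satisfies*

$$\mathbb E\Phi(x_K)-\Phi^*=\tilde{\mathcal O}\Big(\frac{L^2\alpha_n^2+H^2\alpha_m^2}{\mu}\Big).$$

Compared with NSCGD and NSCSC, the inner sampling term and both privacy terms are squared, and $G$ may be nonsmooth.

### 5.2 Convex Case

**Theorem 5.2.** *Without any smoothness, Algorithm 1 with a perturbed average of blockwise empirical minimizers is $(\epsilon,\delta)$-DP and satisfies*

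$$\mathbb E\Phi(x_K)-\Phi^*=\tilde{\mathcal O}\big(\Gamma(\alpha_N+\rho_m^{2/3})\big).$$

Up to logarithms, this rate is never worse than that of Phased OP. It also complements Theorem 4.1 when $\epsilon$ and $d$ are both small.

## 6 LOWER BOUNDS

We allow $C_f=H=\infty$, meaning that no smoothness is imposed.

**Theorem 6.1.** *Suppose $\alpha_N\le1$ and $\delta\le1/\max\{n,m\}$. For any $L_f,L_g,M,D$ and $C_f$, every $(\epsilon,\delta)$-DP algorithm has worst-case expected excess loss*

$$\Omega\big(LD\alpha_n+\min\{HD\alpha_m,\ L_fM\alpha_m,\ LD\}\big)$$

*over convex instances. Over $\mu$-strongly convex instances with unrestricted diameter, the bound is*

$$\Omega\Big(\frac{L^2\alpha_n^2}\mu+\min\Big\{\frac{H^2\alpha_m^2}\mu,\ L_fM\alpha_m,\ \frac{L^2}\mu\Big\}\Big).$$

The proof is in Appendix D. Thus Theorem 5.1 is tight up to logarithms, including its dependence on $C_f$, once $\alpha_m$ is small enough. Without smoothness of $F$, strong convexity does not remove the term of order $\alpha_m$.

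## 7 CONCLUSION

For constant $\epsilon$, convex DP-SCO with Lipschitz functions has the same minimax rate as non-compositional private optimization, up to logarithms and an arbitrarily small power of $N$. Three questions remain open: removing that power, attaining the rate efficiently, and closing the gap when $\epsilon$ is polynomially small and $d<\epsilon N$.

# Supplementary Materials

Appendix A gives supporting lemmas and proves Lemma 4.4. Appendix B analyzes Algorithm 2. Appendices C and D prove the results of Sections 5 and 6.

## A Supporting Lemmas

If $U$ and $U'$ are $\lambda$-strongly convex with minimizers $x$ and $x'$ on $\mathcal X$, adding their quadratic growth inequalities gives

$$\lambda\|x-x'\|^2\le(U-U')(x')-(U-U')(x).\tag{2}$$

In the next two lemmas, $Y\in\mathcal X$ is a function of finitely many independent variables $v_c$. We write $\mathbb E_c$ for integration over $v_c$, and set $Y_c=\mathbb E_cY$ and $\gamma_c^2=\mathbb E\|Y-Y_c\|^2$.

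**Lemma A.1.** *Let $\phi_c$ be a random vector-valued function determined by $v_c$, with $\mathbb E\phi_c(x)=0$ for every $x$. Suppose its Lipschitz constant has second moment at most $\ell_c^2$. Then*

$$\mathbb E\Big\|\sum_c\phi_c(Y)\Big\|\le2\sum_c\ell_c\gamma_c+\Big(\sum_c\mathbb E\|\phi_c(Y_c)\|^2\Big)^{1/2}.$$

*Proof.* Replacing each $\phi_c(Y)$ by $\phi_c(Y_c)$ costs at most $\sum_c\ell_c\gamma_c$. For $b\ne c$, let $Y_{bc}=\mathbb E_b\mathbb E_cY$. Both $\phi_c(Y_c)$ and $\phi_c(Y_{bc})$ are centered in $v_c$, while $\phi_b(Y_{bc})$ does not depend on $v_c$. The same holds with $b$ and $c$ exchanged. Therefore

$$\mathbb E\langle\phi_b(Y_b),\phi_c(Y_c)\rangle=\mathbb E\langle\phi_b(Y_b)-\phi_b(Y_{bc}),\ \phi_c(Y_c)-\phi_c(Y_{bc})\rangle\le(\ell_b\gamma_c)(\ell_c\gamma_b).$$

The inequality uses that $v_b$ is independent of $Y_b-Y_{bc}$, whose second moment is at most $\gamma_c^2$. Expand $\mathbb E\|\sum_c\phi_c(Y_c)\|^2$ and take square roots. ∎

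**Lemma A.2.** *Let $\omega=\sum_c\omega_c$, $\nu$ and $\eta$ be as in (1), with $\omega_c$ determined by $v_c$. If $\sum_c\gamma_c^2\le D^2$, then $\mathbb E|\Phi_\omega(Y)-\Phi_\nu(Y)|\le50\Gamma\eta$.*

*Proof.* Scale so that $|\nu|=1$, and let $\eta_c^2=\mathbb E|\omega_c|^2$. Define

$$h(x;z)=\big(L_f(G(x;\zeta)-g_\nu(x)),\ F(g_\nu(x);\xi)-\Phi_\nu(x)\big).$$

This function has $\nu$-mean zero, has norm at most $3\Gamma$, and is $4L$-Lipschitz in $x$. Comparing both objectives with $f_\omega(g_\nu(x))$ gives

$$|\Phi_\omega(x)-\Phi_\nu(x)|\le2\Big\|\int h\,d\bar\omega\Big\|\le2\Big\|\int h\,d\omega\Big\|+6\Gamma\big|1-|\omega|\big|.$$

Apply Lemma A.1 to $\phi_c=\int h\,d(\omega_c-\mathbb E\omega_c)$, with $\ell_c=8L\eta_c$. It gives

$$\mathbb E\Big\|\int h(Y;z)\,d\omega\Big\|\le16LD\eta+6\Gamma\eta\le22\Gamma\eta .$$

Finally, $\mathbb E|1-|\omega||\le\eta$. ∎

**Proof of Lemma 4.4.** Write $U_\omega=\Phi_\omega+\frac\lambda2\|\cdot-x'\|^2$. Since $|\Phi_\omega|\le\Gamma$, inequality (2) gives $\|X(\omega)-X(\omega')\|^2\le4\Gamma/\lambda$.

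To prove (1), scale so that $|\nu|=1$, and put $\hat x=X(\omega)$. Draw independent fair bits $b_c$, and define

$$\omega'=2\sum_cb_c\omega_c,\qquad Y=\mathbb E[\hat x\mid(b_c,b_c\omega_c)_c].$$

Let $\hat x=\sum_A\hat x_A$ be the orthogonal Hoeffding decomposition in the variables $\omega_c$. Then $Y=\sum_A\hat x_A\prod_{c\in A}b_c$. With $v_c=(b_c,\omega_c)$, it follows that

$$\sum_c\gamma_c^2=\sum_A|A|2^{-|A|}\,\mathbb E\|\hat x_A\|^2\le D^2.$$

The measure $\omega'$ has mean $\nu$ and parameter $\sqrt2\eta$. Lemma A.2 and conditional Jensen's inequality give

$$U_\nu(X(\nu))\le\mathbb EU_\nu(Y)\le\mathbb EU_{\omega'}(Y)+\mathcal O(\Gamma\eta)\le\mathbb EU_{\omega'}(\hat x)+\mathcal O(\Gamma\eta).$$

Jensen's inequality applies because $U_{\omega'}$ is convex and is determined by the conditioning variables.

Next condition on all the $\omega_c$. Then $\hat x$ is fixed and $\omega'$ has mean $\omega$. If $|\omega|\ge1/2$, Lemma A.2 bounds the conditional mean of $|U_{\omega'}(\hat x)-U_\omega(\hat x)|$ by $50\Gamma(8\sum_c|\omega_c|^2)^{1/2}$. The event $|\omega|<1/2$ has probability at most $2\eta$, and on it the difference is at most $2\Gamma$. Thus

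$$U_\nu(X(\nu))\le\mathbb EU_\omega(\hat x)+\mathcal O(\Gamma\eta).$$

Lemma A.2 at the fixed point $X(\nu)$ also gives $\mathbb EU_\omega(X(\nu))\le U_\nu(X(\nu))+50\Gamma\eta$. Hence

$$\frac\lambda2\mathbb E\|\hat x-X(\nu)\|^2\le\mathbb E[U_\omega(X(\nu))-U_\omega(\hat x)]=\mathcal O(\Gamma\eta).\qquad∎$$

**Lemma A.3.** *Let $P$ and $P'$ be laws of a finite sequence whose $s$-th term, given the past, is $\mathcal N(m_s,1)$ and $\mathcal N(m_s',1)$, respectively. Let $m_s^0$ be any other function of the past. For $b>0$, put*

$$p_0=P\Big(\sum_s(m_s-m_s^0)^2>b^2\Big),\qquad p_0'=P'\Big(\sum_s(m'_s-m_s^0)^2>b^2\Big).$$

*With $\epsilon_0=2b^2+2b\sqrt{2\log(2/\delta)}$, every event $O$ satisfies*

$$P(O)\le e^{\epsilon_0}(P'(O)+p_0')+p_0+\delta/2 .$$

*Proof.* Modify each process to use the means $m^0_s$ from the first step at which its running sum would exceed $b^2$. This changes the laws by at most $p_0$ and $p_0'$ in total variation.

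The differences $e_s$ between the two modified means satisfy $\sum_se_s^2\le4b^2$ along every sequence. Under the first modified law, the log-likelihood ratio is $\sum_se_sw_s+\frac12\sum_se_s^2$, where the $w_s$ are standard Gaussian innovations. The exponential martingale gives $\mathbb E\exp(y\sum_se_sw_s)\le e^{2y^2b^2}$ for every $y$. So the log-likelihood ratio exceeds $\epsilon_0$ with probability at most $\delta/2$. Undoing the modifications proves the claim. ∎

## B Privacy and Utility Analysis of Algorithm 2

Recall that $\Theta=1$ and $d\le N^2$. Choose $c_r$ so that

$$\Lambda\ge\max\{100\log(2/\delta),\ 1+\log_2T,\ 2^r\log(eN)+1\},\qquad4N^{r+2}e^{-\Lambda/2}\le\frac\delta{8N}.$$

We have $q/\pi\ge1/N$ and $\tau=200\sqrt{rq/\pi}\,N^{-3/2}$. The parameter definitions therefore give

$$\tau\ge N^{-2},\qquad q^s\le\pi^sN^{-2}\ \ (s>r),\qquad\Delta^2\pi\le1,\qquad\pi\Lambda\le\theta_{r+1}.\tag{3}$$

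### B.1 A Single Round

Fix a state. Its *graph* joins two indices whenever they lie in a common blocked set. Call the state *sparse* if this graph has maximum degree at most $\Delta$. In that case, at most $\Delta^{2c}$ connected sets of size $c$ contain a given index, because each is traced by a walk around a spanning tree. Put

$$\bar a=\frac1N\sum_ja_j,\qquad v=\mathbb E\|X(\omega)-X(S)\|^2\le1,$$

where the expectation is over $V$ and the sampler.

**Lemma B.1.** *In a sparse state, $v\le12\sqrt{r\bar a/k}$.*

*Proof.* Let $\omega_1$ put mass $a_j$ on $z_j$ for each $j\in W$. The events $j\in W$ are independent, with probabilities $\pi q/a_j$. Thus $\mathbb E\omega_1=\pi qS$ has mass $k$, and $\mathbb E\sum_{j\in W}a_j^2=k\bar a$. By (1),

$$\mathbb E\|X(\omega_1)-X(S)\|^2\le\eta_1:=\sqrt{\bar a/k}.$$

The event $|\omega_1|<k/2$ has probability at most $2\eta_1$. By (3), a component of size greater than $r$ occurs with probability at most $N(\Delta^2\pi q)^{r+1}\le1/N\le\eta_1$.

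Condition on a $W$ for which neither event occurs. Then $\omega$ is a sum of independent measures, one per component, and has mean $\omega_1/r$. Its parameter in (1) is at most $2(r\sum_{j\in W}a_j^2)^{1/2}/k$. Averaging over $W$ gives $\mathbb E\|X(\omega)-X(\omega_1)\|^2\le(3+2\sqrt r)\eta_1$. Hence $v\le(8+4\sqrt r)\eta_1$. ∎

Let $\hat X^{-i}$ and $I_A^{-i}$ denote the coefficients and influences of the function $V\mapsto\bar X(V\setminus\{i\})$. They depend only on the records and weights of the other indices, and on the blocked sets that do not contain $i$.

**Lemma B.2.** *In every state, the following hold.*

1. *$\sum_ja_jI_{\{j\}}\le qv$, and $I_A\le q^{|A|}$ for every nonempty $A$.*
2. *$\sum_{A\ni i}I_A\le2^rI_{\{i\}}+\tau$ for every $i$.*
3. *$\|\hat X(\emptyset)-\hat X^{-i}(\emptyset)\|^2\le2\pi I_{\{i\}}$. For nonempty $A\not\ni i$,*
$$|I_A-I_A^{-i}|\le I_{A\cup\{i\}}+2\sqrt{2\pi I_AI_{A\cup\{i\}}}.$$

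*Proof.* Expand $\mathbb E[X(\omega)\mid W]$ in products of the standardized indicators $\chi'_j$ of the events $j\in W$. Its coefficients $y_B$ satisfy $\sum_{B\ne\emptyset}\|y_B\|^2\le v$. Direct calculation gives

$$\mathbb E[\chi_j'\mid V]=\varrho_j\chi_j,\qquad\varrho_j^2=\frac q{a_j}\cdot\frac{1-\pi}{1-\pi q/a_j}\le\frac q{a_j}.$$

Consequently $\|\hat X(B)\|^2\le\|y_B\|^2\prod_{j\in B}(q/a_j)$. Part 1 follows because $|B|q^{|B|}\le q$.

For part 2, split the following sum at $|B|=r$:

$$\sum_{A\ni i}I_A=\sum_{B\ni i}2^{|B|-1}\|\hat X(B)\|^2\le2^rI_{\{i\}}+(2q)^{r+1}.$$

The last term is at most $\tau$ by (3).

For part 3, removing $i$ fixes $\chi_i$ at $-\sqrt{\pi'}$, where $\pi'=\pi/(1-\pi)\le2\pi\le1$. Thus $\hat X^{-i}(B)=\hat X(B)-\sqrt{\pi'}\hat X(B\cup\{i\})$ for $B\not\ni i$, and the other coefficients vanish. Taking $B=\emptyset$ gives the first claim. Summing squares gives

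$$I_A-I_A^{-i}=(1-\pi')I_{A\cup\{i\}}+2\sqrt{\pi'}\sum_{B\supseteq A,\ B\not\ni i}\langle\hat X(B),\hat X(B\cup\{i\})\rangle .$$

Cauchy–Schwarz completes the proof. ∎

The next lemma bounds the influence of a blocked set by nearby influences, each discounted by a power of $\pi$.

**Lemma B.3.** *If $A$ is blocked, then*

$$I_A\le\sum_{C}16^{|C|}\sum_{\emptyset\ne B\subsetneq C}\pi^{|C|-|B|}I_B,$$

*where $C$ ranges over the connected sets of the graph that contain $A$.*

*Proof.* Define the discrete derivative

$$\partial_B\bar X(V)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\bar X((V\setminus B)\cup B').$$

It does not depend on $V\cap B$. The orthonormal expansion gives

$$I_B=(\pi(1-\pi))^{|B|}\,\mathbb E\|\partial_B\bar X(V)\|^2.\tag{4}$$

Fix $V\supseteq A$. Form components of $V$ using the blocked sets contained in $V$. Let $C$ be the component containing $A$, and put $V_0=V\setminus C$. No blocked subset of $V$ meets both $C$ and $V_0$. Hence, for any $C'\subseteq C$, the sampler acts independently on the two parts of $V_0\cup C'$. Call the selected sets $Z_0$ and $Z_{C'}$.

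For $Z\subseteq C$, let $\psi(Z)$ be the expectation over $Z_0$ of $X$ on the weighted set $Z_0\cup Z$. Write its Möbius expansion as $\psi(Z)=\sum_{B\subseteq Z}\psi_B$. Then

$$\bar X(V_0\cup C')=\sum_{B\subseteq C'}\mathbb P(B\subseteq Z_{C'})\,\psi_B .\tag{5}$$

Call a set *free* if it contains no blocked set, and let $w_B=\prod_{j\in B}q/(ra_j)$. The sampler has three properties:

- The selected set is always free.
- We always have $\mathbb P(B\subseteq Z_{C'})\le w_B$.
- If $C'$ is free, then $\mathbb P(B\subseteq Z_{C'})=w_B$ for every $B\subseteq C'$.

By the third property and Möbius inversion of (5), we have $w_B\psi_B=\partial_B\bar X(V_0)$ for every free $B\subseteq C$. By the first two, (5) expresses $\bar X(V_0\cup C')$ as a combination of these derivatives with coefficients in $[0,1]$. The coefficient for $B=\emptyset$ is always one.

Now take the alternating sum that defines $\partial_A\bar X(V)$. The empty set cancels, and $B=C$ does not occur because $C$ is not free. There remain at most $2^{|C|}$ terms, each with a coefficient of absolute value at most $2^{|C|}$. Therefore

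$$\|\partial_A\bar X(V)\|^2\le8^{|C|}\sum_{\emptyset\ne B\subsetneq C}\|\partial_B\bar X(V\setminus C)\|^2 .$$

By (4), $I_A\le\mathbb E[\mathbf 1\{A\subseteq V\}\|\partial_A\bar X(V)\|^2]$. Sum over the possible components $C$, and enlarge the event that $C$ is the component to the event $C\subseteq V$. The latter is independent of $V\setminus C$, so

$$I_A\le\sum_C(8\pi)^{|C|}\sum_{\emptyset\ne B\subsetneq C}\mathbb E\|\partial_B\bar X(V\setminus C)\|^2 .$$

Finally, restricting (4) to the event $V\cap(C\setminus B)=\emptyset$ gives

$$I_B\ge\pi^{|B|}(1-\pi)^{|C|}\,\mathbb E\|\partial_B\bar X(V\setminus C)\|^2 .$$

The claim follows because $1-\pi\ge1/2$. ∎

### B.2 Cumulative Influences

For every nonempty $A$, define

$$J_{t,A}=\frac1{T\tau}\sum_{s\le t}I_{s,A},\qquad J_A=J_{T,A}.$$

Lemma B.2(1) and (3) imply

$$J_{t,A}-J_{t-1,A}\le\pi,\qquad J_A\le\pi^{|A|}\quad\text{if }|A|>r.\tag{6}$$

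Let $\mathcal G$ be the event that $|u_{t,A}-J_{t,A}|\le\theta_{|A|}$ for all $t$ and all $A$ with $1\le|A|\le r$. Each of these errors is a sum of at most $\Lambda$ node noises, so it is Gaussian with variance at most $\theta_{|A|}^2/\Lambda$. There are at most $2N^{r+2}$ pairs $(t,A)$. Hence $\mathbb P(\mathcal G^c)\le\delta/(8N)$ on every dataset.

**Lemma B.4.** *On $\mathcal G$, every state is sparse and has $\bar a\le e^2$. Moreover,*

$$\sum_{A\ni i}J_A\le\Lambda\quad\text{for all }i,\qquad J_A\le5\theta_{|A|}\quad\text{for }2\le|A|\le r+1 .$$

*Proof.* Let $P_t=\sum_j\exp(J_{t,\{j\}})$. We show by induction that $P_t\le N(1+1/T)^t$ and that the state after round $t$ is sparse. Both statements hold for $t=0$.

In round $t$, each $a_j$ is within a factor $e$ of $\exp(J_{t-1,\{j\}})$. In particular, $1\le\bar a\le eP_{t-1}/N\le e^2$. Use $e^y\le1+2y$ on $[0,1]$, followed by Lemmas B.2(1) and B.1:

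$$P_t-P_{t-1}\le\frac{2e}{T\tau}\sum_ja_jI_{t,\{j\}}\le\frac{24e^2q\sqrt{r/k}}{T\tau N}P_{t-1}\le\frac{P_{t-1}}T .$$

It follows that $J_{t,\{i\}}\le\log(eN)$, and Lemma B.2(2) gives $\sum_{A\ni i}J_{t,A}\le\Lambda$. Every blocked set has $J_{t,A}\ge\theta_r$. So $i$ lies in at most $\Lambda/\theta_r$ blocked sets, and its degree is at most $r\Lambda/\theta_r\le\Delta$. This completes the induction.

For $|A|=r+1$, the remaining claim follows from (6). Let $2\le|A|\le r$. If $A$ is unblocked during round $t$, then $J_{t-1,A}\le3\theta_{|A|}$, and so $J_{t,A}\le4\theta_{|A|}$.

It remains to bound the contribution of the rounds in which $A$ is blocked. For $\emptyset\ne B\subsetneq C$ with $|C|=c$, we have

$$\pi^{c-|B|}J_B\le\Lambda\pi^{c/(r+1)}.$$

If $|B|\le r$, this holds because $J_B\le\Lambda$ and $c-|B|\ge\max\{1,c-r\}\ge c/(r+1)$. If $|B|>r$, it follows from (6).

The graph only grows, so we may sum Lemma B.3 over these rounds using the connected sets of the final graph. Their total contribution to $J_A$ is at most

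$$\Lambda\sum_{c\ge2}\big(32\Delta^2\pi^{1/(r+1)}\big)^c=\Lambda\sum_{c\ge2}(\theta_{r+1}/2)^c\le\Lambda\theta_{r+1}^2\le\theta_{|A|}.\qquad∎$$

### B.3 Proof of Theorem 4.3

**Privacy.** Let $S$ and $S'$ differ at index $i$. Define the *transcript* to consist of the node values of all sets not containing $i$, in chronological order, followed by the output. Condition on the node noises of the sets that contain $i$, using the same values in both executions.

On either dataset, the current state is now a function of the past transcript. Each new entry is Gaussian, with a fixed variance and a mean determined by the past.

Define reference means by replacing $I_{t,A}$ with $I_{t,A}^{-i}$, and $\hat X_t(\emptyset)$ with $\hat X_t^{-i}(\emptyset)$. The weights $a_j$ for $j\ne i$, and the blocked sets not containing $i$, can be read from the transcript. The reference means are therefore the same functions of the transcript for $S$ and $S'$.

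We bound the standardized distance to these means on $\mathcal G$, for either dataset. Fix $A\not\ni i$ with $1\le|A|=s\le r$, and write $A^+=A\cup\{i\}$. Lemma B.2(3), Cauchy–Schwarz over the rounds, Lemma B.4 and (3) give

$$\Big(\frac1{T\tau}\sum_t|I_{t,A}-I^{-i}_{t,A}|\Big)^2\le J_{A^+}(2J_{A^+}+16\pi J_A)\le26\,\theta_{s+1}J_{A^+}.$$

There are at most $\Lambda$ levels of dyadic intervals, and the intervals on each level are disjoint. The squared mean differences of all transcript nodes, divided by their variances, therefore sum to at most

$$\sum_{A\not\ni i,\ 1\le|A|\le r}\Lambda\cdot\frac{\Lambda^2}{\theta_{|A|}^2}\cdot26\,\theta_{|A|+1}J_{A^+}\le\frac{26}{\Lambda^3}\sum_{B\ni i}J_B\le\frac1\Lambda .$$

For the output, Lemma B.2(3) bounds the squared mean difference by $2\pi\tau J_{\{i\}}\le2\pi\tau\Lambda$. Dividing by the output variance gives another $1/\Lambda$.

Apply Lemma A.3 with $b^2=2/\Lambda$, for which $\epsilon_0\le1$. Then average over the conditioned noises. The two failure probabilities each average to at most $\delta/8$, so

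$$\mathbb P_S(O)\le e\,\mathbb P_{S'}(O)+\frac{(1+e)\delta}8+\frac\delta2\le e\,\mathbb P_{S'}(O)+\delta .$$

The output is part of the transcript, so the algorithm is $(1,\delta)$-DP.

**Utility.** On $\mathcal G$, Lemmas B.1 and B.4 give $\|\hat X_t(\emptyset)-X(S)\|^2\le12e\sqrt{r/k}$ for every $t$. Off $\mathcal G$, this quantity is at most one. Hence

$$\mathbb E\|\tilde x-X(S)\|^2\le12e\sqrt{\frac rk}+\frac1N+400\Lambda^2\frac{d\sqrt{rk}}{N^2}.$$

Here $k=\pi^2\min\{N^{1-\beta},N^2/d\}$, and $1/\pi$ is at most a power of $\Lambda$ whose exponent depends only on $r$. Substitution proves the theorem. ∎

## C Analysis of the Output Perturbation Methods

Fix a phase, with regularizer $\Psi$, strong convexity $\lambda$ and target $x^*$. We reuse $n$ and $m$ for its batch sizes, which affects only logarithmic factors.

By (2), replacing one outer sample moves the minimizer of $f_S\circ g_\nu+\Psi$ by at most $2L/(\lambda n)$, for any $\nu$. Let $x^\circ$ minimize $f_S\circ g+\Psi$. Exchanging an outer sample with an independent copy bounds the expected regularized excess loss of $x^\circ$ by $2L^2/(\lambda n)$ (Shalev-Shwartz et al., 2010). Thus

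$$\lambda\mathbb E\|x^\circ-x^*\|^2\le\frac{4L^2}{\lambda n}.\tag{7}$$

**Proof of Theorem 5.1.** Let $\hat x$ minimize $f_S\circ g_S+\Psi$. Smoothness of $f_S$ gives

$$|f_S(y+w)-f_S(y)-f_S(y'+w')+f_S(y')|\le L_f\|w-w'\|+C_f\|w'\|\|y-y'\|.\tag{8}$$

Replacing one inner sample changes $g_S$ by a $(2L_g/m)$-Lipschitz function of norm at most $M/m$. By (8) and (2), it moves $\hat x$ by at most $\gamma=2H/(\lambda m)$. We release $\hat x$ through the Gaussian mechanism with sensitivity $\gamma+2L/(\lambda n)$.

Condition on the outer samples. Put $h=g_S-g$ and $R^2=\mathbb E\|\hat x-x^\circ\|^2$. Inequalities (2) and (8) give

$$\lambda\|\hat x-x^\circ\|^2\le L_f\|h(\hat x)-h(x^\circ)\|+C_fL_g\|h(x^\circ)\|\|\hat x-x^\circ\|.$$

Apply Lemma A.1 with $\phi_j(x)=[G(x;\zeta_j)-G(x^\circ;\zeta_j)-g(x)+g(x^\circ)]/m$. This yields

$$\mathbb E\|h(\hat x)-h(x^\circ)\|\le4L_g\gamma+2L_gR/\sqrt m .$$

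Also $\mathbb E\|h(x^\circ)\|^2\le M^2/m$. Hence $\lambda R^2\le4L\gamma+2HR/\sqrt m$, and so $\lambda R^2=\mathcal O(H^2/(\lambda m))$.

Adding (7) and the Gaussian noise gives $\mathcal E_l=\tilde{\mathcal O}((L^2\alpha_n^2+H^2\alpha_m^2)/\lambda_l)$. The strongly convex version of Lemma 4.5 completes the proof. ∎

**Proof of Theorem 5.2.** If $\rho_m>1$, returning $x_0$ suffices. Otherwise, split the inner samples into $\lfloor m/b\rfloor$ blocks of size $b=\min\{m,\lceil\rho_m^{-4/3}\rceil\}$. For each block, minimize the regularized empirical objective formed from that block and all the outer samples. Average the minimizers.

Apply Lemma 4.4 to the problem whose only outer function is $f_S$. Each block minimizer, and therefore their average, has mean squared distance $\mathcal O(\Gamma/(\lambda\sqrt b))$ from $x^\circ$.

Replacing an inner sample changes one block objective uniformly by at most $\Gamma/b$. By (2), it moves the average by at most $(2b/m)\sqrt{2\Gamma/(\lambda b)}$. The sensitivity to an outer sample is at most $2L/(\lambda n)$. The Gaussian mechanism and (7) give

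$$\mathcal E_l=\tilde{\mathcal O}\Big(\frac{L^2\alpha_n^2}{\lambda_l}+\frac\Gamma{\sqrt b}+\Gamma b\rho_m^2\Big).$$

Substitute $b$ and apply Lemma 4.5. ∎

## D Proof of the Lower Bounds

We use a two-point test and the fingerprinting method (Bun et al., 2014; Dwork et al., 2015).

**Lemma D.1.** *Suppose $\alpha_s\le1$ and $\delta\le1/s$, and let $t=\frac1{48}\max\{s^{-1/2},\rho_s\}$. There is a prior over distributions on the unit ball whose means $\bar z$ satisfy $\|\bar z\|\le t$ and $\mathbb E\|\bar z\|^2\ge t^2/3$. Under this prior, every $(\epsilon,\delta)$-DP algorithm that maps $s$ samples to a point $u$ of the unit ball has $\mathbb E\langle u,\bar z\rangle\le t/12$.*

*Proof.* If $s^{-1/2}\ge\rho_s$, use the two distributions on $\{\pm e_1\}$ with means $\pm te_1$, with equal probability. Their KL divergence is at most $4t^2$. Pinsker's inequality gives $\mathbb E\langle u,\bar z\rangle\le t\sqrt{2st^2}\le t/12$.

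Otherwise, draw $a$ uniformly from $[-1,1]^d$. Let $z_j=\iota_jw_j/\sqrt d$, where $\iota_j$ is Bernoulli$(t)$ and, independently, $w_j\in\{\pm1\}^d$ has independent coordinates with mean $a$. Then $\bar z=ta/\sqrt d$. Differentiating the likelihood and integrating by parts gives

$$\sum_j\mathbb E[\iota_j\langle u,w_j-a\rangle]=\mathbb E\sum_{l=1}^d(1-a_l^2)\frac{\partial}{\partial a_l}\mathbb E[u_l\mid a]=2\mathbb E\langle u,a\rangle .$$

Condition on $\iota_j=1$, and let $u'$ be the output with $z_j$ replaced by zero. The variable $\langle u',w_j-a\rangle$ has mean zero and second moment at most one. Both inner products are bounded by $2\sqrt d$. Applying DP to their positive and negative parts gives

$$\mathbb E[\langle u,w_j-a\rangle\mid\iota_j=1]\le2\epsilon+4\sqrt d\,\delta .$$

Therefore $\mathbb E\langle u,\bar z\rangle\le t(st\epsilon/\sqrt d+2st\delta)\le t/12$. ∎

**Proof of Theorem 6.1.** On the ball of radius $R$, consider

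$$\Phi(x)=\frac\mu2\|x\|^2-\kappa\langle x,\bar z\rangle,\qquad\mu R\le\kappa t .$$

Under the prior of Lemma D.1, the point $R\bar z/t$ has expected value at most $-\kappa Rt/6$. A private output has expected value at least $-\kappa Rt/12$. The expected excess loss is thus at least $\kappa Rt/12$. We take $R=D/2$ if $\mu=0$, and $R=\kappa t/\mu$ otherwise.

It remains to write $\Phi$ as a composition. It suffices to meet the assumptions up to absolute constant factors, since rescaling the parameters changes the bounds only by such factors.

*Outer samples.* Take $s=n$ and $\kappa=L$, with

$$G(x)=\Big(\frac{\mu\|x\|^2}{2L_f},\,L_gx\Big),\qquad F((y_0,y);z)=L_f(y_0-\langle y,z\rangle).$$

This gives the terms involving $\alpha_n$.

*Inner samples.* Take $s=m$, and choose the largest $\kappa$ satisfying

$$\kappa\le\max\{L,C_fL_gM\},\qquad\kappa R\le L_fM,\qquad\kappa t\le L .$$

In both cases of the theorem, $\kappa Rt$ then has the order of the stated minimum. If $\kappa\le L$, use $F(y)=L_fy$ and $G(x;z)=(\frac\mu2\|x\|^2-\kappa\langle x,z\rangle)/L_f$.

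Otherwise, put $c=\kappa/(L_gM)\le C_f$ and $b=L_f/c$. Let $\psi(y)=\varphi(\|y\|^2/b^2)\,y$, where $\varphi$ is a fixed smooth function equal to one on $[0,1]$ and zero on $[4,\infty)$. Use

$$G(x;z)=\Big(\frac{\mu\|x\|^2}{2L_f},\,L_gx,\,Mz\Big),\qquad F(y_0,y,w)=L_fy_0-c\langle\psi(y),\psi(w)\rangle .$$

The map $\psi$ and its first two derivatives are bounded by $\mathcal O(b)$, $\mathcal O(1)$ and $\mathcal O(1/b)$. Thus $F$ is $\mathcal O(L_f)$-Lipschitz and $\mathcal O(c)$-smooth. Since $\mu R\le L$, the map $G$ is $\mathcal O(L_g)$-Lipschitz.

The constraints on $\kappa$ give $L_gR\le b$ and $Mt\le b$. The first implies $\psi(L_gx)=L_gx$ on the domain, so Assumption 3.2 holds. The second implies $\psi(M\bar z)=M\bar z$, so the population objective is $\Phi$.

The larger of the outer and inner bounds is at least half their sum, which proves the theorem. ∎
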